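# The Gradient of the Variance on Complete Riemannian Manifolds: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ be a probability on a smooth, connected and complete Riemannian manifold of finite dimension. The main theorem of [Pennec, 2004] states that the variance of $P$ is differentiable at any point where it is finite and whose cut locus has probability zero. The gradient is then $-2$ times the expected logarithm. The proofs we know rest on the structure of the cut locus or on the first variation formula for the distance.

We give a proof that needs neither. We bend a short initial piece of a minimizing geodesic and estimate its energy by one Euclidean computation. Used twice, this estimate gives the first order expansion of the squared distance, which dominated convergence carries over to the variance. For finite variance, the same argument recovers the known criterion for differentiability and the barycentric equation of Karcher means. The statements are not new: the contribution is the proof.

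**Key-words:** Riemannian geometry, variance, Karcher mean, cut locus.

**Contents**

1. Introduction
2. The variance of a probability on a Riemannian manifold
3. Discussion

References

A. Proof of the gradient formula

## 1 Introduction

For a probability $P$ on $\mathbb R^n$ with a finite second moment, the variance about a point $y$ is $\sigma^2(y)=\int|z-y|^2\,dP(z)$. Its gradient $-2\int(z-y)\,dP(z)$ vanishes exactly at the mean. On a manifold, points cannot be averaged, and means are defined instead as the global or local minima of the variance [Fréchet, 1948, Karcher, 1977]. The gradient formula is then what turns this definition into an equation that can be solved.

The difficulty is that the squared distance to a data point $z$ is not differentiable everywhere. Theorem 2 of [Pennec, 2004] shows that the formula nevertheless holds on a complete manifold, provided that the variance is finite and that the cut locus of $y$ has probability zero. Our aim is to prove this theorem, under the same hypotheses, with as little geometry as possible.

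The rest of this section lists the facts we use, all of which can be found in [do Carmo, 1992, chap. 3 and 7]. Section 2 states the theorem, reviews the earlier proofs and derives two corollaries. Section 3 discusses what has been simplified. Appendix A contains the complete proof.

### 1.1 Distance, energy and geodesics

Throughout, $\mathcal M$ is a smooth, connected and geodesically complete Riemannian manifold of finite dimension $n$. By the Cauchy–Schwarz inequality, any piecewise smooth curve $c:[0,1]\to\mathcal M$ satisfies

$$\operatorname{dist}(c(0),c(1))^2\le\int_0^1\|\dot c(t)\|^2\,dt. \tag{1}$$

The right-hand side is the *energy* of $c$. Equality holds for minimizing geodesics.

The geodesic $\exp_a(tw)$ depends smoothly on $(a,w,t)$. The differential of $\exp_a$ at $0$ is the identity, so $\exp_a$ provides a chart around $a$. We denote the set of initial velocities of the minimizing geodesics from $a$ to $z$ by

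$$L(a,z)=\{w\in T_a\mathcal M\;:\;\exp_a(w)=z,\ \|w\|=\operatorname{dist}(a,z)\}.$$

This set is compact, and it is not empty by the Hopf–Rinow theorem.

### 1.2 Logarithm and cut locus

When $L(y,z)$ has a single element, we call it the *logarithm* of $z$ at $y$ and write it $\overrightarrow{yz}$. The *cut locus* $C(y)$ is the set of points at which some geodesic from $y$ is minimizing for the last time.

The logarithm is defined at every $z\notin C(y)$. This is clear for $z=y$. Otherwise, a minimizing geodesic from $y$ to $z$ remains minimizing slightly beyond $z$. A second minimizing geodesic from $y$ to $z$, followed by this extension, is also a shortest path. Since shortest paths have no corner, the two geodesics reach $z$ with the same velocity and therefore coincide.

This fact is already needed to state the theorem, and it is the only property of the cut locus that we use.

## 2 The variance of a probability on a Riemannian manifold

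### 2.1 Variance and mean values

**Definition 1 (Variance and Karcher means)**
*The variance of a Borel probability $P$ on $\mathcal M$ is the function*

$$\sigma^2(x)=\int_{\mathcal M}\operatorname{dist}(x,z)^2\,dP(z).$$

*When it is finite, its local minima are called the Karcher means of $P$.*

Since $\operatorname{dist}(x,z)^2\le2\operatorname{dist}(x,y)^2+2\operatorname{dist}(y,z)^2$, a variance that is finite at one point is finite everywhere.

### 2.2 Gradient of the variance

Fix $y\in\mathcal M$. For $z\in\mathcal M$ and $v\in T_y\mathcal M$, let

$$h_z(v)=\max_{w\in L(y,z)}\langle w\mid v\rangle .$$

Wherever the logarithm is defined, this is the linear form $\langle\overrightarrow{yz}\mid v\rangle$.

**Theorem 1 (Gradient of the variance)**
*Let $P$ be a Borel probability on the connected and complete manifold $\mathcal M$, with $\sigma^2(y)<\infty$. Then $z\mapsto h_z(v)$ is integrable for each $v$, and as $v\to0$ in $T_y\mathcal M$,*

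$$\sigma^2(\exp_y v)=\sigma^2(y)-2\int_{\mathcal M}h_z(v)\,dP(z)+o(\|v\|). \tag{2}$$

*In particular, if $P(C(y))=0$, then $\sigma^2$ is differentiable at $y$ and*

$$(\operatorname{grad}\sigma^2)(y)=-2\int_{\mathcal M\setminus C(y)}\overrightarrow{yz}\,dP(z). \tag{3}$$

The last assertion is Theorem 2 of [Pennec, 2004]. No compactness, curvature bound or density is assumed. The proof is in Appendix A.

**Other proofs of the gradient formula.** Pennec extends an argument of Maillot for compact manifolds. He surrounds $C(y)$ with the cut loci of nearby points, shows that the resulting set is open and has small probability, and bounds the integral separately inside and outside it. This uses the symmetry of the cut locus, the continuity of the cut time, and the formula for the gradient of the squared distance away from the cut locus.

The splitting can be avoided by applying dominated convergence to difference quotients. This shortcut is standard; see for instance [Nakabayashi, 2026, Lemma III.2]. It leaves all the geometry in the differentiability of $\operatorname{dist}(\cdot,z)^2$ at $y$. That fact is usually taken from the smoothness of the distance off the cut locus, whose proof goes through conjugate points.

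The closest work is [Lytchak and Huckemann, 2025, sections 2–4], which contains the directional form of (2) and both corollaries below. The authors prove that squared distances are semiconcave with integrable constants, and integrate these concave functions. They then quote the first variation formula for the distance, which says that the directional derivative of $\operatorname{dist}(\cdot,z)^2$ at $y$ is $-2h_z$.

That formula has its own proofs. The metric ones use angles and curvature comparison [Burago et al., 2001, section 4.5; Fox et al., 2020], or blow-ups and Busemann functions [Lytchak, 2004]. The most direct one we know is that of [Tanaka and Sabau, 2012, Proposition 2.2], following [Itoh and Tanaka, 2001]. It uses the smoothness of the distance in a strongly convex ball and the first variation of arc length. A further lemma passes from directional derivatives to differentiability.

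### 2.3 Characterizing a Karcher mean

Let $N(y)\subset C(y)$ be the set of points joined to $y$ by several minimizing geodesics, and write $H(v)=\int h_z(v)\,dP(z)$. By (2), the one-sided derivative of $\sigma^2$ at $y$ in the direction $v$ is $-2H(v)$.

**Corollary 1 (Points of differentiability)**
*A finite variance is differentiable at $y$ if and only if $P(N(y))=0$. In that case (3) holds with $N(y)$ in place of $C(y)$.*

**Proof:** Let $(e_i)$ be an orthonormal basis of $T_y\mathcal M$. The number $h_z(e_i)+h_z(-e_i)\ge0$ is the width of $L(y,z)$ along $e_i$. Hence the sum $\omega(z)$ of these widths is positive exactly on $N(y)$, which is therefore measurable.

If $P(N(y))=0$, then $H(v)=\langle\int\overrightarrow{yz}\,dP(z)\mid v\rangle$, and (2) gives the gradient. Conversely, if $\sigma^2$ is differentiable at $y$, then $H$ is linear. Thus $\int\omega\,dP=\sum_i\big(H(e_i)+H(-e_i)\big)=0$, and $P(N(y))=0$. ■

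**Corollary 2 (Barycentric equation)**
*If the variance is finite and $y$ is a Karcher mean, then $\overrightarrow{yz}$ is defined for $P$-almost every $z$, and $\int\overrightarrow{yz}\,dP(z)=0$.*

**Proof:** At a local minimum, $H(v)\le0$ for all $v$. Since $H(v)+H(-v)\ge0$, this forces $H=0$. By (2), the variance is differentiable at $y$ with zero gradient, and Corollary 1 applies. ■

Corollary 2 removes the exceptional case from Corollary 1 of [Pennec, 2004]. It goes back to [Le and Barden, 2014]. Lytchak and Huckemann filled a gap in that proof, and the symmetrization of $H$ used above follows their argument.

**Example on the circle.** On the unit circle, put the mass $2^{-k}$ at the angle $z_k=\pi+1/k$ for $k\ge1$, and take $y=0$. The cut locus $\{\pi\}$ has no mass and $\overrightarrow{yz_k}=-(\pi-1/k)$. Theorem 1 gives the derivative $2\pi-2\log2$ at $0$. By Corollary 1, however, the variance is not differentiable at any of the points $1/k$. For $|\alpha|\le1$, we have

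$$\operatorname{dist}(\alpha,z_k)^2-\operatorname{dist}(0,z_k)^2+2h_{z_k}(\alpha)=\alpha^2-4\pi\max(\alpha-1/k,\,0).$$

This remainder is $o(|\alpha|)$ for each $k$, but not uniformly in $k$. It is only $O(|\alpha|)$ uniformly, which is enough for dominated convergence.

## 3 Discussion

The proof consists of one energy estimate, one extraction of a convergent subsequence, and dominated convergence. Beyond the facts of Section 1, it uses nothing about the cut locus, conjugate points, curvature, semiconcavity or convex neighborhoods. It does not call on the first variation formula, and it does not assume that the distance is differentiable anywhere, even between nearby points. It also yields differentiability directly, rather than one direction at a time.

Several ingredients are borrowed. Comparing with minimizing geodesics from both the fixed and the moving point is the plan of the classical proofs, in particular [Itoh and Tanaka, 2001] and [Tanaka and Sabau, 2012]. Displacing one end of a minimizer in a chart is the usual way to prove that an action is semiconcave, as in [Fathi and Figalli, 2010]. Working at a small scale that is still much larger than the displacement is close in spirit to the blow-ups of [Lytchak, 2004].

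The simplification comes from bending the geodesic only during a time $|x|^{2/3}$, where $|x|$ is the displacement. At this scale the metric may be treated as constant and the geodesic as straight, so the whole computation is the expansion of a square. A reader who accepts the first variation formula for the distance as a black box needs little more than our last step, which is standard. The gain is that a proof including this ingredient now takes about a page.

The method is of first order only. It does not give the deeper theorem of [Lytchak and Huckemann, 2025] that the whole cut locus of a Karcher mean, and not just $N(y)$, has probability zero.

## A Proof of the gradient formula

### Hypotheses and notations

Assume that $\sigma^2(y)<\infty$. Choose an orthonormal basis of $T_y\mathcal M$ and use $\exp_y$ as a chart on a small ball, so that $y=0$. Points of the chart and their tangent vectors are then elements of $\mathbb R^n$, with the Euclidean product $u\cdot v$ and norm $|u|$. The matrix $G$ of the metric is smooth with $G(0)=\mathrm{Id}$, and the geodesic $t\mapsto tx$, $0\le t\le1$, has length $|x|$. Hence

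$$G(x)=\mathrm{Id}+O(|x|)\qquad\text{and}\qquad\operatorname{dist}(y,x)\le|x|. \tag{4}$$

### General idea

We have to show that the remainder

$$\Delta(x,z)=\operatorname{dist}(x,z)^2-\operatorname{dist}(y,z)^2+2h_z(x)$$

has an integral that is $o(|x|)$. For a fixed $z$, we bound it from above by moving the starting point of a geodesic from $y$ to $x$. We bound it from below by moving the starting point of another geodesic from $x$ to $y$.

**Lemma 1 (Bending a minimizing geodesic)**
*Fix $z\in\mathcal M$. There is a constant $K$ such that, for all small enough $x\ne0$, for $(a,b)$ equal to $(0,x)$ or $(x,0)$, and for every $w\in L(a,z)$,*

$$\operatorname{dist}(b,z)^2-\operatorname{dist}(a,z)^2\le-2\,w\cdot(b-a)+K|x|^{4/3}.$$

**Proof:** Let $s=|x|^{2/3}<1$ and $\gamma(t)=\exp_a(tw)$. Since $\|w\|=\operatorname{dist}(a,z)\le\operatorname{dist}(y,z)+1$, the initial data $(a,w)$ stay in a compact set. So, for small $x$, the arc $\gamma([0,s])$ lies in the chart, with $\gamma=O(s)$ and $\dot\gamma=w+O(s)$ on $[0,s]$. Here and below, the constants are independent of $x$, $w$ and $t$.

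Define a curve $c$ from $b$ to $z$ by

$$c(t)=\gamma(t)+\Big(1-\frac ts\Big)(b-a)\quad\text{on }[0,s],\qquad c(t)=\gamma(t)\quad\text{on }[s,1].$$

On $[0,s]$ we have $c=O(s)$ and $\dot c=w-(b-a)/s+O(s)$. This velocity is bounded, because $|b-a|/s=\sqrt s$. By (4), on this interval,

$$\|\dot c\|^2=\Big|w-\frac{b-a}s\Big|^2+O(s)\qquad\text{and}\qquad\|\dot\gamma\|^2=|w|^2+O(s).$$

Apply (1) to $c$, and its equality case to $\gamma$:

$$\operatorname{dist}(b,z)^2-\operatorname{dist}(a,z)^2\le\int_0^s\big(\|\dot c\|^2-\|\dot\gamma\|^2\big)\,dt=-2\,w\cdot(b-a)+\frac{|x|^2}{s}+O(s^2).$$

The result follows, since $|x|^2/s=s^2=|x|^{4/3}$. ■

### Bounding $\Delta$ for a fixed $z$

Take $(a,b)=(0,x)$ in Lemma 1, with the vector $w\in L(y,z)$ that achieves $h_z(x)$. This gives

$$\Delta(x,z)\le K|x|^{4/3}.$$

Now take $(a,b)=(x,0)$ with any $w_x\in L(x,z)$, and let $\delta(x)$ be the Euclidean distance from $w_x$ to the set $L(y,z)$. This gives

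$$\Delta(x,z)\ge2\big(h_z(x)-w_x\cdot x\big)-K|x|^{4/3}\ge-2\,\delta(x)\,|x|-K|x|^{4/3}.$$

The vectors $w_x$ are bounded as $x\to0$. By continuity, each of their limit points $w$ satisfies $\exp_y(w)=z$ and $|w|=\operatorname{dist}(y,z)$, and so belongs to $L(y,z)$. Hence $\delta(x)\to0$, and

$$\lim_{x\to0}\frac{\Delta(x,z)}{|x|}=0\qquad\text{for every }z\in\mathcal M. \tag{5}$$

### Conclusion

By (5), $h_z(v)$ is the limit as $k\to\infty$ of $\frac k2\big(\operatorname{dist}(y,z)^2-\operatorname{dist}(v/k,z)^2\big)$, so it is a Borel function of $z$. Moreover $|h_z(v)|\le|v|\operatorname{dist}(y,z)$, and $\operatorname{dist}(y,\cdot)\le1+\operatorname{dist}(y,\cdot)^2$ is integrable.

For $x$ in the chart with $0<|x|\le1$, the triangle inequality and (4) give

$$\big|\operatorname{dist}(x,z)^2-\operatorname{dist}(y,z)^2\big|\le|x|\big(2\operatorname{dist}(y,z)+1\big),\qquad\text{so}\qquad\frac{|\Delta(x,z)|}{|x|}\le4\operatorname{dist}(y,z)+1.$$

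Dominated convergence, applied to (5) along any sequence $x_k\to0$, shows that $\int\Delta(x,z)\,dP(z)=o(|x|)$. This is (2).

Finally, if $P(C(y))=0$, then $h_z(v)=\overrightarrow{yz}\cdot v$ for all $v$ and all $z$ outside this null set. The expansion (2) becomes

$$\sigma^2(\exp_yv)=\sigma^2(y)-2\Big(\int_{\mathcal M\setminus C(y)}\overrightarrow{yz}\,dP(z)\Big)\cdot v+o(|v|).$$

Thus $\sigma^2$ is differentiable at $y$, with the gradient (3). ■
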